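# Semiregular Functions and Piecewise Affine Approximation in the Lipschitz Norm

Claude

*Autonomous unpublished manuscript*

It is proved that a locally Lipschitz function on an open subset of $\mathbb R^n$ is semiregular in the sense of E. S. Polovinkin at every point if and only if it can be approximated uniformly, together with its gradient, by locally piecewise affine functions. For a directionally differentiable locally Lipschitz function, the least error in the gradient, in the Euclidean norm, is at most $2n-1$ times the defect of semiregularity. For a difference of two convex functions and $n\ge2$ the factor is $2n-3$. Both factors are best possible. An example shows that the approximation theorem fails in every infinite-dimensional Banach space.

*Keywords:* Semiregular function, strong B-differentiability, Clarke subdifferential, difference of convex functions, piecewise affine function

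*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 26B25, 41A30, 41A44

## 1. Introduction

Optimality conditions written with the Clarke subdifferential $\partial_Cf(x)$ are useful to the extent that this set can be found. For a piecewise affine function this is a finite computation. E. S. Polovinkin [10] looked for wider classes, of differences of convex functions in particular, for which $\partial_Cf(x)$ can be recovered from the directional derivative. He called $f$ *semiregular* at $x$ if the remainder
$$\varphi_x(y)=f(y)-f(x)-f'(x,y-x)\tag{1}$$
has Clarke subdifferential $\{0\}$ at $x$. He proved that the Clarke and Michel–Penot subdifferentials then coincide and are given by an explicit formula. His paper contains several sufficient conditions for semiregularity and a convex function, due to G. M. Ivanov, which lacks it. It does not determine the extent of the class.

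In this paper we show that the everywhere semiregular functions on an open set $\Omega\subset\mathbb R^n$ are exactly the limits of locally piecewise affine functions in the Lipschitz norm (Theorem 4.2). Thus they are exactly the functions whose subdifferentials can be obtained from a piecewise affine model with any prescribed accuracy, at all points simultaneously.

This is the limiting case of a quantitative result. Let $f$ be locally Lipschitz and directionally differentiable. Let $\rho_\Omega(f)$ be the supremum of the Euclidean norms of the elements of $\partial_C\varphi_x(x)$, $x\in\Omega$. Let $d_\Omega(f)$ be the infimum of $\|\nabla f-\nabla g\|_{L^\infty(\Omega)}$ over locally piecewise affine $g$. Then (Theorem 4.1)
$$\tfrac12\rho_\Omega(f)\le d_\Omega(f)\le(2n-1)\rho_\Omega(f).$$
For differences of convex functions and $n\ge 2$ the factor $2n-1$ can be replaced by $2n-3$. Neither factor can be lowered (Example 5.1). On every infinite-dimensional Banach space there is an everywhere semiregular seminorm which admits no such approximation (Example 5.3).

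In finite dimensions, semiregularity of a locally Lipschitz function is known in the theory of variational inequalities as strong B-differentiability [7, Section 3.1]. For $n=1$, Theorem 4.2 amounts to the classical description of regulated functions as uniform limits of step functions [5, Section 7.6], applied to $f'$. In higher dimensions the approximation is classical for functions which are smooth on each simplex of a triangulation (J. H. C. Whitehead [16]). In $W^{1,p}$ with $p<\infty$ there is no obstruction to it [15]. The functions whose remainders (1) vanish identically near $x$ are the piecewise linear functions of topology [12, Chapter 1], so Theorem 4.1 may be read as a stable form of that description. For support functions the Lipschitz norm gives the Demyanov metric, studied in [4]. To our knowledge, no description of the closure of the piecewise affine functions in the Lipschitz norm has been published for $n\ge2$.

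Piecewise affine functions are also the functions computed by ReLU networks [1], and two hidden layers suffice for this [2]. So Theorem 4.2 identifies the functions whose gradients such networks can approximate in $L^\infty$ on compact sets.

The device of gluing local approximations by a maximum, which we use in Section 3, is taken from the lattice proof of the Stone–Weierstrass theorem [14] and from R. Richberg [11].

## 2. Subdifferentials and the defect of semiregularity

Except in Example 5.3, $\Omega$ is a nonempty open subset of $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual polyhedral norms, $B_r(x)$ for the open ball, and $t_+=\max\{t,0\}$. The Lipschitz constant of $f$ on $A$ is $\operatorname{Lip}(f;A)$, and we omit $A$ when it is the whole space. For a locally Lipschitz function put
$$\operatorname{lip}f(x)=\lim_{r\downarrow0}\operatorname{Lip}(f;B_r(x)),\qquad \|f\|_\Omega=\sup_{x\in\Omega}\operatorname{lip}f(x)=\|\nabla f\|_{L^\infty(\Omega)}.$$

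**Definition 2.1** ([3, 9]). The Clarke and Michel–Penot subdifferentials $\partial_Cf(x)$ and $\partial_{MP}f(x)$ are the convex compact sets with support functions
$$D_Cf(x)(u)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tu)-f(y)}t,$$
$$D_{MP}f(x)(u)=\sup_w\,\limsup_{t\downarrow0}\frac{f(x+tw+tu)-f(x+tw)}t.$$

Recall that $\operatorname{lip}f(x)=\max\{|p|:p\in\partial_Cf(x)\}$. If the one-sided derivatives $f'(x,u)$ exist for all $u$, then
$$\operatorname{Lip}f'(x,\cdot)\le\operatorname{lip}f(x),\qquad \varphi_x(y)=o(|y-x|).\tag{2}$$
The second relation holds because the difference quotients are equi-Lipschitz in $u$ and the unit sphere is compact.

**Definition 2.2.** The *defect of semiregularity* of a locally Lipschitz, directionally differentiable function is
$$\rho(f,x)=\operatorname{lip}\varphi_x(x),\qquad \rho_\Omega(f)=\sup_{x\in\Omega}\rho(f,x).$$

A locally Lipschitz function is semiregular at $x$ in the sense of [10, Definition 5.1] precisely when it is directionally differentiable at $x$ and $\rho(f,x)=0$.

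**Definition 2.3.** A continuous function on $\mathbb R^n$ is *piecewise affine* if at each point it agrees with a member of a fixed finite family of affine functions. It is *piecewise linear* if these functions can be taken linear. We denote by $PA(\Omega)$ the space of functions which coincide near each point of $\Omega$ with a piecewise affine function, and put
$$d_\Omega(f)=\inf\{\|f-g\|_\Omega: g\in PA(\Omega)\}.$$

A piecewise affine function is a maximum of minima of finitely many affine functions [13, Section 2.2]. Hence it is a difference of two polyhedral convex functions. Each of its remainders (1) vanishes near $x$, and its directional derivatives are piecewise linear. It is locally affine outside the finitely many hyperplanes on which two of its distinct affine pieces agree.

The following statement explains the meaning of $d_\Omega(f)$ for the calculation of subdifferentials. Here $\operatorname{haus}$ is the Hausdorff distance.

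**Proposition 2.4.** *Let $f$ be locally Lipschitz on $\Omega$, let $g\in PA(\Omega)$ and $M\in\{C,MP\}$. Then*
$$\sup_{x\in\Omega}\operatorname{haus}\bigl(\partial_Mf(x),\partial_Mg(x)\bigr)=\|f-g\|_\Omega .$$

*Proof.* Definition 2.1 gives $|D_Mf(x)(u)-D_Mg(x)(u)|\le\operatorname{lip}(f-g)(x)\,|u|$, so the left side does not exceed the right. At almost every $x$ we have $\nabla f(x)\in\partial_Mf(x)$ and $\partial_Mg(x)=\{\nabla g(x)\}$. This gives the opposite inequality. □

## 3. The class of functions approximable by piecewise affine ones

For the induction on the dimension we need approximations whose values are arbitrarily accurate, even when their gradients are not.

**Definition 3.1.** Let $c\ge0$. A locally Lipschitz function $f$ is *$c$-approximable* on $\Omega$ if for every $\varepsilon>0$ there is $g\in PA(\Omega)$ with
$$\sup_\Omega|f-g|\le\varepsilon,\qquad\|f-g\|_\Omega\le c+\varepsilon .$$

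**Lemma 3.2.** *Let $f$ be locally Lipschitz on $\Omega$, and let $\{C_i\}$ be a family of relatively closed subsets of $\Omega$, locally finite in $\Omega$. Let $g_i$ be locally piecewise affine on a neighborhood of $C_i$. Suppose that $g_i<f$ on $\Omega\cap\partial C_i$, and that every $y\in\Omega$ belongs to some $C_i$ with $g_i(y)>f(y)$. Then the function*
$$g(y)=\max\{g_i(y):y\in C_i\}$$
*belongs to $PA(\Omega)$, satisfies $g>f$, and*
$$\operatorname{lip}(f-g)(y)\le\max\{\operatorname{lip}(f-g_i)(y):y\in\operatorname{int}C_i\}.$$

*Proof.* Clearly $g>f$. A small neighborhood of $y$ meets only the finitely many $C_i$ that contain $y$. If $y\in\partial C_i$, then $g_i<f<g$ near $y$, so this index can be discarded. Therefore near $y$ the function $g$ is the maximum of those $g_i$ for which $y\in\operatorname{int}C_i$, and $g-f$ is the maximum of the corresponding functions $g_i-f$. Both remaining assertions follow. □

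**Lemma 3.3.** *Let $f$ be locally Lipschitz and directionally differentiable on $\Omega$, with $\rho=\rho_\Omega(f)<\infty$, and let $c\ge0$. Suppose that for every $x\in\Omega$ and $\eta>0$ there is a piecewise linear $G$ such that $h=f'(x,\cdot)$ satisfies*
$$|h(u)-G(u)|\le\eta|u|\quad(u\in\mathbb R^n),\qquad\operatorname{Lip}(h-G)\le c+\eta.\tag{3}$$
*Then $f$ is $(c+\rho)$-approximable on $\Omega$.*

*Proof.* Fix $\eta>0$. For $x\in\Omega$ take $G$ as in (3). By (2) and Definition 2.2 there is a closed ball $C_x$ with center $x$ and radius
$$0<r_x\le\min\{1,\tfrac12\operatorname{dist}(x,\mathbb R^n\setminus\Omega)\}$$
such that for $y\in C_x$
$$|f(y)-f(x)-G(y-x)|\le2\eta|y-x|,\qquad\operatorname{lip}\bigl(f-G(\cdot-x)\bigr)(y)\le c+\rho+2\eta .$$
Define the piecewise affine function
$$g_x(y)=f(x)+G(y-x)-4\eta|y-x|_1+\eta r_x .$$
On $C_x$ we have $g_x(y)-f(y)\le\eta r_x-2\eta|y-x|$. Hence $g_x\le f+\eta$ on $C_x$, and $g_x<f$ on $\partial C_x$. Moreover, the open set $V_x=\{y\in\operatorname{int}C_x:g_x(y)>f(y)\}$ contains $x$.

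Write $\Omega$ as the union of a locally finite sequence of compact sets. Cover each of them by finitely many $V_x$ with $x$ in that set. By the bound on $r_x$, the centers of the balls that meet a given compact subset of $\Omega$ stay in another compact subset of $\Omega$. So the chosen balls form a locally finite family. Lemma 3.2 gives $g\in PA(\Omega)$ with
$$f<g\le f+\eta,\qquad\|f-g\|_\Omega\le c+\rho+(2+4\sqrt n)\eta .$$
Since $\eta$ is arbitrary, the lemma is proved. □

The next lemma passes from hyperplane sections to a homogeneous function with no loss in the constant.

**Lemma 3.4.** *Let $n\ge2$, and let $h:\mathbb R^n\to\mathbb R$ be Lipschitz and positively homogeneous. Suppose that for every unit vector $w$ the function $z\mapsto h(w+z)$ is $c$-approximable on the open unit ball $D_w$ of $w^\perp$. Then for every $\eta>0$ there is a piecewise linear $G$ satisfying (3).*

*Proof.* Fix $r\in(0,1)$. For a unit vector $w$ write $u=sw+z$ with $z\in w^\perp$, and put
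$$C_w=\{u\ne0:|z|\le rs\},\qquad\beta_w(u)=rs-2|z|_1 .$$
Here $|z|_1$ is taken in an orthonormal basis of $w^\perp$. The function $\beta_w$ is piecewise linear and positive at $w$. It is positive only inside $C_w$, and $\beta_w\le-rs$ on $\partial C_w$. By compactness of the sphere there are a finite set $W$ of unit vectors and $\gamma>0$ such that
$$\max_{w\in W}\beta_w(u)\ge\gamma|u|\qquad(u\in\mathbb R^n).$$
Choose $\kappa>0$ with $\kappa\operatorname{Lip}\beta_w\le r$ for all $w\in W$. Then choose $0<\varepsilon<\min\{r,\kappa r,\kappa\gamma\}$.

For $w\in W$ take $g_w\in PA(D_w)$ such that $e_w=g_w-h(w+\cdot)$ satisfies $|e_w|\le\varepsilon$ and $\|e_w\|_{D_w}\le c+\varepsilon$. On the open cone $\{|z|<s\}$ define
$$G_w(u)=s\,g_w(z/s)+\kappa\beta_w(u)=h(u)+s\,e_w(z/s)+\kappa\beta_w(u).$$
This function is positively homogeneous and coincides locally with a piecewise linear function. By the choice of $\varepsilon$, we have $G_w<h$ on $\partial C_w\setminus\{0\}$, and $G_w(u)>h(u)$ whenever $\beta_w(u)\ge\gamma|u|>0$. Also $G_w(u)\le h(u)+2r|u|$.

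Put $\zeta=z/s$. Almost everywhere, the gradient of $s\,e_w(z/s)$ equals
$$\nabla e_w(\zeta)+\bigl(e_w(\zeta)-\langle\nabla e_w(\zeta),\zeta\rangle\bigr)w .$$
Since $|\zeta|\le r$ on $C_w$, in the interior of $C_w$ we obtain
$$\operatorname{lip}(h-G_w)\le(c+r)(1+r)+2r.\tag{4}$$

Apply Lemma 3.2 on $\mathbb R^n\setminus\{0\}$ to $h$ and the functions $G_w$, and extend the resulting function $G$ by $G(0)=0$. Then $G$ is positively homogeneous and $|h(u)-G(u)|\le2r|u|$, so $G$ is continuous. By compactness of the sphere it agrees at each point with one of finitely many linear functions. Thus it is piecewise linear. The bound (4) holds for $h-G$ outside the origin, and therefore it holds for $\operatorname{Lip}(h-G)$. For small $r$ we obtain (3). □

## 4. Semiregular functions

**Theorem 4.1.** *Let $f$ be locally Lipschitz and directionally differentiable on an open set $\Omega\subset\mathbb R^n$. Then*
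$$\tfrac12\rho_\Omega(f)\le d_\Omega(f)\le(2n-1)\rho_\Omega(f).\tag{5}$$
*If $\rho_\Omega(f)$ is finite, $f$ is moreover $(2n-1)\rho_\Omega(f)$-approximable. If $n\ge2$ and $f$ is locally a difference of two convex functions, then $2n-1$ can be replaced by $2n-3$ in both assertions.*

*Proof.* For $g\in PA(\Omega)$ the functions $f$ and $f-g$ have the same remainder near $x$. By (2),
$$\rho(f,x)=\rho(f-g,x)\le2\operatorname{lip}(f-g)(x).$$
This proves the left inequality.

Now let $\rho=\rho_\Omega(f)<\infty$. We prove by induction on $n$ that $f$ is $(2n-1)\rho$-approximable. For $n=1$ the function $f'(x,\cdot)$ is itself piecewise linear, and Lemma 3.3 applies with $c=0$.

Let $n\ge2$. Fix $x\in\Omega$ and a unit vector $w$, and put $h=f'(x,\cdot)$. For small $t>0$ consider
$$f_t(z)=t^{-1}\bigl(f(x+t(w+z))-f(x)\bigr),\qquad z\in D_w .$$
The remainders of $f_t$ are obtained from those of $f$ by restriction to a hyperplane and the same rescaling. Hence $\rho_{D_w}(f_t)\le\rho$, and by the induction hypothesis $f_t$ is $(2n-3)\rho$-approximable on $D_w$. Further,
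$$f_t(z)-h(w+z)=t^{-1}\varphi_x(x+t(w+z)).$$
As $t\downarrow0$, this difference tends to zero uniformly on $D_w$ by (2), and its Lipschitz constant on $D_w$ is at most $\rho+o(1)$. Consequently $h(w+\cdot)$ is $(2n-2)\rho$-approximable on $D_w$. By Lemma 3.4 the hypothesis of Lemma 3.3 holds with $c=(2n-2)\rho$. This completes the induction.

Suppose that $f$ is locally a difference of convex functions. Then so are $h$ and $f_t$. A convex function of one variable is semiregular everywhere, since the one-sided limits of its derivative are its one-sided derivatives. By the case $n=1$, a difference of two such functions is $0$-approximable. For $n=2$ this applies to $h(w+\cdot)$, so Lemmas 3.4 and 3.3 can be used with $c=0$, and $f$ is $\rho$-approximable. As above, each further dimension adds $2\rho$. This gives $(2n-3)\rho$. □

**Theorem 4.2.** *For a locally Lipschitz function $f$ on an open set $\Omega\subset\mathbb R^n$ the following conditions are equivalent.*

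(a) *$f$ is semiregular at every point of $\Omega$.*

(b) *For every $\varepsilon>0$ there is $g\in PA(\Omega)$ with $\sup_\Omega|f-g|\le\varepsilon$ and $\|f-g\|_\Omega\le\varepsilon$.*

(c) *For every compact $K\subset\Omega$ and every $\varepsilon>0$ there are polyhedral convex functions $g_1,g_2:\mathbb R^n\to\mathbb R$ with $\operatorname{lip}(f-(g_1-g_2))\le\varepsilon$ on $K$.*

(d) *For every $x\in\Omega$ and every $\varepsilon>0$, some ball centered at $x$ can be cut by finitely many hyperplanes into cells, on each of which $\nabla f$ is almost everywhere within $\varepsilon$ of a constant vector.*

*Proof.* The implication (a)⇒(b) is Theorem 4.1 with $\rho_\Omega(f)=0$.

For (b)⇒(c) it suffices to show that $g\in PA(\Omega)$ coincides near $K$ with a single piecewise affine function. Let $K'\subset\Omega$ be a compact neighborhood of $K$. For $x\in K$ choose $r>0$ and a piecewise affine $g_x$ such that the cube $\{|y-x|_\infty\le2r\}$ lies in $K'$ and $g=g_x$ on it. For large $L$ the function
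$$g_x(y)-L(|y-x|_\infty-r)_+$$
is at most $g$ on $K'$ and equals $g$ near $x$. The maximum of a suitable finite collection of these functions equals $g$ near $K$.

For (c)⇒(d) take a closed ball as $K$, and cut it by the hyperplanes on which distinct affine pieces of $g_1-g_2$ agree.

Assume (d). After shrinking the ball we may suppose that all the hyperplanes pass through $x$. Put $f_t(u)=t^{-1}(f(x+tu)-f(x))$ for $u\in B_1(0)$. Then $\nabla f_t(u)=\nabla f(x+tu)$, so $\operatorname{Lip}(f_t-f_s;B_1(0))\le2\varepsilon$ for all small $s,t>0$. Since $\varepsilon$ is arbitrary and $f_t(0)=0$, the functions $f_t$ converge in the Lipschitz norm as $t\downarrow0$. Hence $f'(x,\cdot)$ exists, and
$$\operatorname{Lip}(\varphi_x;B_t(x))=\operatorname{Lip}\bigl(f_t-f'(x,\cdot);B_1(0)\bigr)\to0 .$$
This is (a). □

**Corollary 4.3.** *Let $M\in\{C,MP\}$. A locally Lipschitz function $f$ is semiregular at every point of $\Omega$ if and only if for every $\varepsilon>0$ there is $g\in PA(\Omega)$ such that*
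$$\operatorname{haus}\bigl(\partial_Mf(x),\partial_Mg(x)\bigr)\le\varepsilon\qquad\text{for all }x\in\Omega .$$

*Proof.* By Proposition 2.4 the condition means that $d_\Omega(f)=0$. This follows from (b) and implies (d) in Theorem 4.2. □

**Corollary 4.4.** *Let $f$ be as in Theorem 4.1, let $K\subset\Omega$ be compact and let $a>2(2n-1)\rho_\Omega(f)$. Then the set*
$$\{x\in K:\operatorname{diam}\partial_Cf(x)\ge a\}$$
*lies in finitely many hyperplanes. In particular, if $f$ is semiregular at every point of $\Omega$, it is strictly differentiable outside countably many hyperplanes.*

*Proof.* Take $g\in PA(\Omega)$ with $\|f-g\|_\Omega<a/2$. At the points of $K$ outside finitely many hyperplanes, $g$ is locally affine. At these points $\operatorname{diam}\partial_Cf(x)<a$ by Proposition 2.4. For the last assertion use countably many $K$ and $a$, and recall that $f$ is strictly differentiable wherever $\partial_Cf(x)$ is a singleton [3, Proposition 2.2.4]. □

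This accounts for Ivanov's example [10, Example 6.3], whose points of nondifferentiability fill arcs of a circle. Flatness of the singular set was known for Barron functions, which are integrals of the functions $(\langle p,x\rangle+b)_+$; see [6].

The coincidence theorem [10, Theorem 5.3] asserts that $\partial_Cf(x)=\partial_{MP}f(x)$ whenever $f$ is semiregular at $x$. It cannot be extended, in the following sense.

**Corollary 4.5.** *Consider the linear spaces $V$ of locally Lipschitz, directionally differentiable functions on $\mathbb R^n$ such that, for all $f\in V$ and $x\in\mathbb R^n$,*
$$f'(x,\cdot-x)\in V,\qquad\partial_Cf(x)=\partial_{MP}f(x).$$
*The functions described in Theorem 4.2, with $\Omega=\mathbb R^n$, form the largest such space.*

*Proof.* Let $f$ be semiregular everywhere. By (2), $\operatorname{Lip}(f'(x,\cdot)-g'(x,\cdot))\le\|f-g\|_{\mathbb R^n}$ for $g\in PA(\mathbb R^n)$. So $f'(x,\cdot-x)$ satisfies (c). The subdifferentials of $f$ coincide by the theorem just quoted.

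Conversely, let $f$ belong to a space $V$ with the two properties. Then $\varphi_x+f(x)\in V$. All directional derivatives of this function at $x$ vanish. Hence $\partial_C\varphi_x(x)=\partial_{MP}\varphi_x(x)=\{0\}$. □

## 5. Examples concerning the constants and the dimension

**Example 5.1.** We show that, for every $\Omega$, neither of the factors $2n-1$ and $2n-3$ in Theorem 4.1 can be lowered. We may assume that $0\in\Omega$. We treat two cases together:

(I) $n\ge1$ and $N=n-1$;

(II) $n\ge2$ and $N=n-2$.

For small $\eta>0$ we construct a Lipschitz, directionally differentiable function $F$ on $\mathbb R^n$ with
$$\rho_\Omega(F)\le1+O(\eta),\qquad d_\Omega(F)\ge2N+1-O(\eta).\tag{6}$$
In case (II) it will be a difference of convex functions. The constants in $O(\eta)$ depend only on $n$.

*Construction.* Write $y=x_n$ and $r_0=(1+x_1^2+\dots+x_{n-1}^2)^{1/2}$. For $1\le k\le n-1$ put
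$$r_k=(x_k^2+\dots+x_{n-1}^2)^{1/2},\qquad q_k=r_k^2/r_{k-1},$$
with $q_k=0$ where $r_{k-1}=0$. Put also $q_n=r_{n-1}$. Each $q_k$ is $3$-Lipschitz and is smooth where it is positive. For $k\ge2$ it is a positively homogeneous function of $x_{k-1},\dots,x_{n-1}$.

Let $m_k=2(N-k)+1$ for $0\le k\le N$, so that
$$\prod_{j=k+1}^N(1+2/m_j)=m_k.\tag{7}$$
For $1\le k\le N$ choose a smooth function $\alpha_k:\mathbb R\to[1,1+2/m_k]$ which equals $1+1/m_k$ for $\tau\le1$, equals $1+2/m_k$ at some point $\tau_k$, and equals $1$ for all large $\tau$. We also require
$$(1+|\tau|)\,|\alpha_k'(\tau)|\le\eta.\tag{8}$$
This is possible because $\int^\infty(1+\tau)^{-1}d\tau$ diverges.

One more function $\alpha$ is chosen as follows.

In case (I), let $\alpha(\tau)=\chi(\eta\tau)\,\tau^{-1}\sin\tau$. Here $\chi:\mathbb R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

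In case (II), let $\alpha:\mathbb R\to[-1,1]$ be a smooth function with compact support in $(1,\infty)$ which satisfies (8) and takes the values $\pm1$ at some points $\sigma_\pm$.

For $y>0$ define
$$a_k=\alpha_k(q_k/y),\qquad b=y\,\alpha(q_{N+1}/y),\qquad F=b\,a_1\cdots a_N .$$
For $y\le0$ let $b$, and every product containing $b$, be zero.

These functions are smooth for $y>0$. There we have $|b|\le y$ and, by (8), $|\nabla a_k|\le3\eta/y$. With $\tau=q_{N+1}/y$ and $e_n$ the last coordinate vector,
$$\nabla b=\alpha'(\tau)\nabla q_{N+1}+\bigl(\alpha(\tau)-\tau\alpha'(\tau)\bigr)e_n=\theta(\tau)e_n+O(\eta).$$
Here $\theta(\tau)=-\chi(\eta\tau)\cos\tau$ in case (I), and $\theta=\alpha$ in case (II). In both cases $|\theta|\le1$.

Put $H_k=b\,a_{k+1}\cdots a_N$, so that $H_0=F$. For $y>0$, using (7), we obtain
$$|H_k|\le m_ky,\qquad\nabla H_k=a_{k+1}\cdots a_N\,\theta(\tau)e_n+O(\eta),\qquad|\nabla H_k|\le m_k+O(\eta).\tag{9}$$
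In particular $F$ is Lipschitz on $\mathbb R^n$.

*The defect.* Since $F$ is smooth for $y\ne0$, it suffices to consider points $\bar x$ with $\bar x_n=0$.

Suppose first that $r_N(\bar x)>0$. Then $q_1,\dots,q_N$ are positive at $\bar x$. So near $\bar x$ all the $a_j$ equal $1$, and $F=b$. We claim that $b(x)=O(|x-\bar x|^2)$. In case (I) this follows from $|b|\le y^2/r_{n-1}$. In case (II), if $\bar x_{n-1}\ne0$, then $b$ vanishes near $\bar x$. If $\bar x_{n-1}=0$, the claim follows from $|b|\le q_{n-1}=x_{n-1}^2/r_N$. Thus $F'(\bar x,\cdot)=0$, and
$$\rho(F,\bar x)=\operatorname{lip}b(\bar x)\le1+O(\eta).$$

Otherwise let $k\in\{1,\dots,N\}$ be the least index with $r_k(\bar x)=0$. Near $\bar x$ we have $a_j=1$ for $j<k$, so $F=a_kH_k$. The function $H_k$ is positively homogeneous. It depends only on $x_k,\dots,x_n$, and these coordinates vanish at $\bar x$. On a ray $\bar x+tu$ with $u_n>0$ we have $q_k/y=O(t)$, so $a_k=1+1/m_k$ for small $t$. Hence
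$$F'(\bar x,u)=(1+1/m_k)H_k(u).$$
This also holds for $u_n\le0$, when both sides vanish. Near $\bar x$ the remainder is therefore $(a_k-1-1/m_k)H_k$. It is continuous and vanishes for $y\le0$. For $y>0$, by (9), the norm of its gradient is at most
$$m_k^{-1}\bigl(m_k+O(\eta)\bigr)+3m_k\eta=1+O(\eta).$$
This proves the directional differentiability of $F$ and the first inequality in (6).

*The distance.* Let $g\in PA(\Omega)$. Near the origin, $g-g(0)$ is piecewise linear, with distinct linear pieces $\ell_i$. Let $U$ be the open convex cone on which every $\ell_i-\ell_j$, $i\ne j$, has the sign of its first nonzero coefficient. Then $g$ is affine on the intersection of $U$ with a small ball about $0$.

The numbers $\tau_1,\dots,\tau_N$ were chosen above. In case (II) let $\tau_{n-1}$ be either of $\sigma_\pm$. For small $y>0$ the equations
$$q_k=\tau_ky,\qquad1\le k\le n-1,$$
determine $r_1,\dots,r_{n-1}$ successively as continuous functions of $y$, and $r_k$ is of exact order $y^{1-2^{-k}}$. They therefore define a curve $x(y)\to0$ with positive coordinates and with $x_{k+1}/x_k\to0$ for every $k<n$. For small $y$ this curve lies in $U$. On it, (7) and (9) give
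$$\frac{\partial F}{\partial y}=(2N+1)\,\theta(q_{N+1}/y)+O(\eta).$$

In case (I) the ratio $q_n/y$ tends continuously to infinity, so $\theta(q_n/y)$ takes both values $\pm1$ for arbitrarily small $y$. In case (II) the two choices of $\tau_{n-1}$ give these two values. Thus $\partial F/\partial y$ takes both values $\pm(2N+1)+O(\eta)$ in an open set where $\partial g/\partial y$ is constant. The second inequality in (6) follows.

*Representation as a difference of convex functions in case (II).* For $y>0$ we have $F=yA(q/y)$, where $q=(q_1,\dots,q_{n-1})$ and
$$A(\xi)=\alpha_1(\xi_1)\cdots\alpha_{n-2}(\xi_{n-2})\,\alpha(\xi_{n-1}).$$
The second derivatives $\partial_j\partial_kA$ are bounded, and they vanish unless both $\xi_j$ and $\xi_k$ lie in a fixed bounded interval. Hence $A(\xi)+L\sum_k(1+\xi_k^2)^{1/2}$ is convex for large $L$. Its perspective
$$\Psi(y,q)=yA(q/y)+L\sum_k(y^2+q_k^2)^{1/2}$$
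is convex and Lipschitz on the half-space $y>0$. It therefore extends to a finite convex function on $\mathbb R\times\mathbb R^{n-1}$, and
$$F=\Psi(y_+,q)-L\sum_k(y_+^2+q_k^2)^{1/2}\qquad\text{on }\mathbb R^n.$$

The function $q_1$ is smooth. For $2\le k\le n-1$ the function $q_k$ is positively homogeneous and smooth outside the origin of its variables, so adding a large multiple of $r_{k-1}$ makes it convex. By the theorems of P. Hartman [8], the property of being locally a difference of convex functions is preserved by composition, and on $\mathbb R^n$ it implies a global representation. So $F$ is a difference of two convex functions.

**Example 5.2.** The factor $\frac12$ in (5) is also exact. Let $\theta:\mathbb R\setminus\{0\}\to[0,1]$ be continuous. Suppose that $\limsup_{t\to0}\theta(t)=1$ and that the set $\{\theta>0\}$ has Lebesgue density zero at $0$. The function $f(x)=\int_0^{x_1}\theta(t)\,dt$ is $C^1$ for $x_1\ne0$ and has zero derivative where $x_1=0$. Hence $\rho_{\mathbb R^n}(f)=1$, while $\operatorname{Lip}(f-x_1/2)\le\frac12$.

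In a Banach space we keep the definitions of $\operatorname{lip}$ and $\rho$. The equality $\rho(f,x)=0$ then implies semiregularity in the sense of [10]. Call a directionally differentiable function *locally conical* if each of its remainders $\varphi_x$ vanishes near $x$. This class contains all functions which are locally maxima of minima of finitely many continuous affine functions. The last example shows that in infinite dimensions even this wider class does not suffice.

**Example 5.3.** Let $X$ be any infinite-dimensional real Banach space. We construct a continuous seminorm $f$ on $X$ and a number $c>0$ with two properties. First, $\rho(f,x)=0$ for all $x\in X$. Second, for every locally conical function $g$ on an open ball $B$ centered at $0$, there is $x\in B$ with $\operatorname{lip}(f-g)(x)\ge c$.

*Construction.* Take a biorthogonal sequence $(e_k,e_k^*)_{k\ge1}$ in $X\times X^*$. Let $(\chi_k)$ be the Haar system on $(0,1)$, including the constant function, normalized in $L^\infty$. Put
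$$Tx=\sum_{k\ge1}2^{-k}\|e_k^*\|^{-1}\langle e_k^*,x\rangle\chi_k,\qquad f(x)=\int_0^1|Tx|.$$
The operator $T:X\to L^\infty(0,1)$ has norm at most $1$. It maps the linear span of the $e_k$ bijectively onto the dyadic step functions. For a dyadic interval $I$, let $w_I$ be the element of this span with $Tw_I=\mathbf 1_I$. Put $v=w_{(0,1)}$ and $c=1/(2\|v\|)$. Then
$$v=\sum_{|I|=2^{-m}}w_I\qquad\text{for every }m.\tag{10}$$

*Semiregularity.* By dominated convergence,
$$f'(x,u)=\int_{\{Tx\ne0\}}\operatorname{sign}(Tx)\,Tu+\int_{\{Tx=0\}}|Tu|,\tag{11}$$
and so
$$\varphi_x(x+u)=\int_{\{Tx\ne0\}}\bigl(|Tx+Tu|-|Tx|-\operatorname{sign}(Tx)\,Tu\bigr).$$
For $\|u\|<r$ the integrand vanishes where $|Tx|\ge r$. Therefore
$$\operatorname{Lip}(\varphi_x;B_r(x))\le2\operatorname{meas}\{0<|Tx|<r\}\to0\qquad(r\downarrow0).$$

*Absence of approximation.* Suppose that $g$ is locally conical on $B$ and $\operatorname{lip}(f-g)(x)<c$ for all $x\in B$. Consider the linear subspaces
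$$\Lambda(x)=\{w\in X:g'(x,u+sw)=g'(x,u)+s\,g'(x,w)\ \text{ for all }u\in X,\ s\in\mathbb R\}.$$
Call an open ball in $B$ with center $x$ *conical* if the remainder of $g$ at $x$ vanishes on it. For a point $y$ of such a ball,
$$y-x\in\Lambda(y),\tag{12}$$
$$y-x\in\Lambda(x)\ \Longrightarrow\ \Lambda(y)=\Lambda(x).\tag{13}$$
Indeed, put $h=g'(x,\cdot)$ and $w=y-x$. Then $g'(y,\cdot)=h'(w,\cdot)$. For small $t>0$, homogeneity gives
$$h\bigl(w+t(u+sw)\bigr)=(1+ts)\,h\Bigl(w+\frac t{1+ts}\,u\Bigr).$$
Hence $h'(w,u+sw)=h'(w,u)+s\,h(w)$, which proves (12). If $w\in\Lambda(x)$, then $h(w+tu)=h(w)+t\,h(u)$ for $t>0$. So $h'(w,\cdot)=h$, which proves (13).

Let $x\in B$ satisfy $\operatorname{meas}\{Tx=0\}\ge\frac12$. By (11), $f'(x,v)+f'(x,-v)\ge1$. By the choice of $c$ it follows that $g'(x,v)+g'(x,-v)>0$. Thus $v\notin\Lambda(x)$. By (10), for every $m$ there is a dyadic interval $I$ of length $2^{-m}$ with $w_I\notin\Lambda(x)$.

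Starting from $x_0=0$, construct points $x_j$ as follows. Given $x_j$, choose a conical ball $U_j$ with center $x_j$ and radius at most $2^{-j}$, whose closure lies in $U_{j-1}$; here $U_{-1}=B$. Choose a dyadic interval $I_j$ of length $2^{-j-2}$ with $w_{I_j}\notin\Lambda(x_j)$. Put $x_{j+1}=x_j+t_jw_{I_j}$, with $t_j>0$ so small that $x_{j+1}\in U_j$. The construction never stops, because $Tx_j$ vanishes outside $I_0\cup\dots\cup I_{j-1}$, a set of measure less than $\frac12$.

The points $x_j$ converge to a point $x_\infty$ which belongs to every $U_j$. For large $j$ the point $x_j$ lies in a conical ball centered at $x_\infty$, so $x_\infty-x_j\in\Lambda(x_j)$ by (12). Applying (13) to the ball $U_j$, we get $\Lambda(x_j)=\Lambda(x_\infty)$ for all large $j$. On the other hand, (12) and the choice of $I_j$ give
$$w_{I_j}\in\Lambda(x_{j+1})\setminus\Lambda(x_j)$$
for every $j$. This contradiction proves the second property.

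**Remark.** Theorem 4.2 and Example 5.3 together characterize finite dimension. Every Lipschitz, everywhere semiregular function on a Banach space $X$ is a limit of locally conical functions in the Lipschitz seminorm if and only if $\dim X<\infty$.
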